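# Accelerated Gradient Mapping Accumulation Is Not Universal without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Yurtsever proposed an accelerated proximal gradient method whose step size accumulates gradient mapping norms. If its iterates stay within a known distance of a solution, it is near-optimal for convex objectives with $\nu$-Hölder gradients, for all $\nu\in[0,1]$ at once. We determine what remains when only the initial distance is bounded. For unconstrained problems, exact gradients, any fixed hyperparameters and any $\nu\in[0,1)$, the dimension-free worst-case error of the last iterate after $t$ steps is
$$\Theta\big(t^{(1+\nu)\min\{1-\nu,\;3/2-2\nu\}}\big).$$
It tends to zero exactly when $\nu>3/4$, and it grows linearly for Lipschitz objectives. Acceleration survives only at $\nu=1$. For $0<\nu<2/3$, the objective values are unbounded on a Baire-generic member of a class of univariate Lipschitz, $\nu$-Hölder-smooth convex functions. With horizon-dependent noise of bounded variance, the expected error on a quadratic can be $\Omega(t^3)$.

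## 1 Introduction

We consider the convex composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\tag{1.1}$$
where $h$ has a tractable proximal operator and $\nabla f$ is Hölder continuous with exponent $\nu\in[0,1]$. The endpoints $\nu=0$ and $\nu=1$ cover Lipschitz and smooth objectives. The optimal first-order rate is $t^{-(1+3\nu)/2}$, and a method is *universal* if it attains this rate without being told $\nu$ [11].

AdaGrad-type step sizes [4] give universality without line search [6, 8, 14]. For (1.1), Wang and Yurtsever [15] accumulate gradient mappings, which vanish at a solution even when gradients do not. A gradient mapping is known only after the proximal step has been taken, so their accumulator lags by one iteration.

Their accelerated method has error $\widetilde O(t^{-(1+3\nu)/2})$, provided that *all* iterates stay within a known distance $D$ of a minimizer [15, Theorem 8]. Nothing in the method enforces this when $\operatorname{dom}(h)$ is unbounded. They leave open whether boundedness can be relaxed outside the deterministic smooth case. This leads to our question:

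*What is the rate of accelerated gradient mapping accumulation if only the starting point is assumed to be within distance $D$ of a minimizer?*

### 1.1 Our Contributions

We answer this question for $h=0$, so our lower bounds also apply to (1.1). All results concern the last iterate, which is the output of the method. They hold for all hyperparameters $\gamma,\eta>0$ that are fixed independently of $t$, including the choice $\eta>D/\sqrt2$ made in [15].

- For exact gradients and $\nu\in[0,1)$, the worst-case error over all dimensions is $\Theta(t^{p(\nu)})$, where
$$p(\nu):=(1+\nu)\min\{1-\nu,\ \tfrac32-2\nu\}.\tag{1.2}$$
It grows for $\nu<3/4$ and is of constant order at $\nu=3/4$. For every $\nu<1$, it is polynomially worse than the unaccelerated rate $t^{-(1+\nu)/2}$.
- For exact gradients and $\nu=1$, the rate $O(t^{-2})$ holds without bounded iterates. Since $p(\nu)\to-1$ as $\nu\uparrow1$, the exponent jumps at the smooth endpoint.
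- For $\nu<2/3$, the method diverges on a single function of one variable. For $0<\nu<2/3$, this behavior is generic in the class defined in Section 5.
- For stochastic gradients of bounded variance, the worst-case expected error is $\Omega(t^3)$, even on a quadratic started at its minimizer.

**Table 1.** Worst-case last-iterate error for $h=0$ and fixed $\gamma,\eta$.

| Class | Gradients | Bounded iterates, $\eta>D/\sqrt2$ [15] | Bounded initial distance | Ref. |
|---|---|---|---|---|
| $0\le\nu\le\frac12$ | exact | $\widetilde O(t^{-(1+3\nu)/2})$ | $\Theta(t^{1-\nu^2})$ | Thms. 1, 2 |
| $\frac12<\nu<1$ | exact | $\widetilde O(t^{-(1+3\nu)/2})$ | $\Theta(t^{(1+\nu)(3-4\nu)/2})$ | Thms. 1, 2 |
| $\nu=1$ | exact | $O(t^{-2})$ | $O(t^{-2})$ | Thm. 1 |
| $\nu=1$ | variance $\sigma^2>0$ | $\widetilde O(t^{-2}+\sigma/\sqrt t)$ | $\Omega(t^3)$ | Thm. 4 |

Section 2 recalls the method. Sections 3 and 4 give the upper and lower bounds, and Section 5 treats fixed functions and noise. The proofs are in Appendices A–D.

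### 1.2 Related Work

**Adaptive Accelerated Methods.** The method of [15] extends the scalar AdaACSA of Ene, Nguyen and Vladu [5], which has the same lag and was analyzed on bounded domains. Other universal methods also use a diameter bound [6, 8, 14]. On $\mathbb R^d$, Liu et al. [10] obtain accelerated smooth rates with modified accumulators. We use their device of dividing the one-step inequality by the accumulator before summing. U-DoG [7] is near-optimal for smooth and nonsmooth problems on unbounded domains, and it places the current gradient in the denominator to keep its iterates stable. Nesterov's line-search method [11] needs no boundedness either. The failure that we exhibit therefore comes from the step-size rule, not from the problem class.

**Lower Bounds for Adaptive Step Sizes.** Delayed AdaGrad was studied by Li and Orabona [9], and Orabona and Pál [12] showed that scale-free mirror descent can fail on unbounded domains. Bojović, Salzo and Pontil [2] showed that classical AdaGrad misses the Hölder rate on composite problems, and they point to gradient mapping accumulation as a remedy.

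Two earlier examples are close to ingredients of ours. Preobrazhenskaia et al. [13] bound the last iterate of AdaGrad-Norm from below by a run of zero subgradients followed by a large one. Our ramp and first wall adapt this idea to Hölder gradients. Attia and Koren [1, Appendix B] displace AdaGrad from a minimizer with rare noise, as we do in Theorem 4. To our knowledge, the exponent (1.2), the rotating construction that attains it, and generic divergence are new.

## 2 Problem Setup

**Notation and Definitions.** Norms are Euclidean and $[s]_+:=\max\{s,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\nu,L,D,\gamma,\eta$, unless stated otherwise. They never depend on $t$ or on the dimension.

**Assumption 1.** We have $h=0$. The function $f:\mathbb R^d\to\mathbb R$ is convex, has a minimizer $x^*$ with $\|z_1-x^*\|\le D$, and satisfies
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y.$$

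Here $L,D>0$ and $z_1$ is the starting point. For $\nu=0$, the condition means that any two subgradients differ by at most $L$, and $\nabla f$ denotes any subgradient. We write $f^*:=f(x^*)$.

**The Algorithm.** The following is Algorithm 2 of [15].

> **Algorithm 1.** Choose $y_1=z_1$ and $\gamma,\eta>0$. Set $S_1=\gamma$ and $\alpha_0=0$. For $k=1,2,\dots$:
>
> 1. $\alpha_k=\frac12\big(1+\sqrt{1+4\alpha_{k-1}^2}\big)$ and $\eta_k=\eta/S_k$.
> 2. $x_k=y_k+(z_k-y_k)/\alpha_k$ and $g_k=\nabla f(x_k)$.
> 3. $z_{k+1}=\operatorname{prox}_{\alpha_k\eta_kh}(z_k-\alpha_k\eta_kg_k)$ and $y_{k+1}=x_k+(z_{k+1}-z_k)/\alpha_k$.
> 4. $S_{k+1}^2=S_k^2\big(1+\|z_{k+1}-z_k\|^2/\eta^2\big)$.

Put $A_k:=\alpha_k^2$ and $d_k:=\|z_{k+1}-z_k\|$. For $k\ge1$, the weights satisfy $A_k=A_{k-1}+\alpha_k$ and $(k+1)/2\le\alpha_k\le k$. With $h=0$,
$$y_{k+1}=x_k-\eta_kg_k,\qquad d_k=\alpha_k\eta_k\|g_k\|,\qquad S_{k+1}^2=S_k^2+A_k\|g_k\|^2,\tag{2.1}$$
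$$A_kx_k=A_{k-1}y_k+\alpha_kz_k,\qquad A_ky_{k+1}=A_{k-1}y_k+\alpha_kz_{k+1}.\tag{2.2}$$
In particular, $x_k$ and $y_k$ are convex combinations of $z_1,\dots,z_k$. We study
$$W_t(\nu):=\sup\big\{f(y_{t+1})-f^*:\ d\ge1,\ (f,z_1)\text{ satisfies Assumption 1}\big\}.$$

## 3 Upper Bounds without Bounded Iterates

We begin with an energy inequality that uses only convexity. Its proof follows the anytime online-to-batch argument [3].

**Lemma 1.** *Let $h=0$ and let $f$ be convex. Suppose that every point within distance $\varrho\ge0$ of $x^*$ is a minimizer. Then for all $t\ge1$,*
$$\eta_tA_t\big(f(x_t)-f^*\big)+\tfrac12\|z_{t+1}-x^*\|^2+\varrho\sum_{k=1}^td_k\le\tfrac12\|z_1-x^*\|^2+\tfrac32\sum_{k=1}^td_k^2 .$$

If $S_k$ contained the current gradient, we would have $d_k\le\eta$. With the lag, $d_k$ can be much larger. The next lemma bounds the excess.

**Lemma 2.** *Under Assumption 1, there is a constant $C$ such that*
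$$d_k\le2\eta+C(k/S_k)^{1-\nu}\qquad\text{for all }k\ge1.\tag{3.1}$$
*If $\nu<1$, then for all $t\ge2$,*
$$\sum_{k=1}^td_k^2\lesssim t^{2-2\nu},\qquad\|z_{t+1}-x^*\|\lesssim t^{1-\nu},\qquad\log(S_{t+1}/\gamma)\lesssim\log t,\tag{3.2}$$
$$\|x_t-x_{t-1}\|\lesssim t^{-\nu},\qquad f(x_t)-f^*\lesssim S_t\,t^{-2\nu}.\tag{3.3}$$

Gradient norms are in turn controlled by objective gaps. This closes a recursion for $S_t$ and gives the following bound.

**Theorem 1.** *Fix $L,D,\gamma,\eta>0$. If $\nu\in[0,1)$, then $W_t(\nu)\lesssim t^{p(\nu)}$ for all $t\ge2$. If $\nu=1$, then $W_t(1)\lesssim t^{-2}$, and every run under Assumption 1 has $\sum_kd_k^2\lesssim1$ and $\sup_kS_k\lesssim1$.*

## 4 Matching Lower Bounds

**Theorem 2.** *Fix $L,D,\gamma,\eta>0$ and $\nu\in[0,1)$. For every sufficiently large $t$, there is an instance satisfying Assumption 1 on which*
$$f(y_{t+1})-f^*\gtrsim t^{p(\nu)}.$$
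*Its dimension is $1$ if $\nu\le1/2$, and $O(\log\log t)$ if $\nu>1/2$. For $\nu>1/2$, there is also an instance in $\mathbb R^3$ with error $\gtrsim t^{p(\nu)}(\log t)^{-(1+\nu)/2}$.*

**Corollary 1.** *For fixed $L,D,\gamma,\eta>0$ and $\nu\in[0,1)$, we have $W_t(\nu)=\Theta(t^{p(\nu)})$. For $\nu\in[0,1]$, we have $W_t(\nu)\to0$ if and only if $\nu>3/4$.*

**The Case $\nu\le1/2$.** It helps to view the iterate as a particle of mass $S_k$. A ramp of slope about $t^{-2}$ brings it to speed $1/t$ while its mass stays bounded. It then meets a wall, where the gradient jumps to order $t^{-\nu}$ in one step. The accumulator has not seen this gradient, so the particle rebounds with speed $t^{-\nu}\gg1/t$. A second wall cannot stop it in time, because the gradients of that wall increase the mass. The particle enters the second wall to depth $t^{1-\nu}$.

**The Case $\nu>1/2$.** Now the second wall would stop the particle too early, so we first make the particle heavier. The rebound also sends it tangentially along a circular wall of radius $w$ in two further coordinates. Algorithm 1 obeys an exact angular momentum identity there, so the rotation persists. Staying near the circle requires $d_k\gtrsim t^{1-2\nu}/w$ on average. This drives $S_k$ upward as long as $w\lesssim t^{3/2-2\nu}$, which is the second term in (1.2). One circle loses a logarithmic factor, and circles of geometrically decreasing radii remove the loss.

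**Remark 1.** The instances are differentiable at every query point, even for $\nu=0$, so no adversarial choice of subgradients is involved. They do not contradict [15], because $\|z_k-x^*\|$ reaches order $t^{1-\nu}$.

## 5 Divergence on Fixed Functions and under Noise

**Fixed Functions.** The instances of Theorem 2 depend on $t$. For $\nu<2/3$, one function suffices to make the method diverge.

Let $\mathcal X_\nu$ be the set of nondecreasing functions $\varphi:[-D,D]\to\mathbb R$ such that
$$\varphi(-D)\le0\le\varphi(D),\qquad|\varphi(x)-\varphi(y)|\le L|x-y|^\nu .$$
It is complete in the supremum metric. Extend each $\varphi$ continuously by constants outside $[-D,D]$, and put $f_\varphi(x):=\int_0^x\varphi$. With $z_1=0$, the function $f_\varphi$ satisfies Assumption 1. For $\nu>0$, it is also Lipschitz and continuously differentiable.

**Theorem 3.** *Fix $L,D,\gamma,\eta>0$ and $\nu\in(0,2/3)$. For all $\varphi$ in a dense $G_\delta$ subset of $\mathcal X_\nu$, Algorithm 1 with $h=0$, $z_1=0$ and exact gradients satisfies*
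$$\limsup_{t\to\infty}f_\varphi(y_t)=+\infty .$$

These functions are Lipschitz, so the theorem also gives divergent examples for $\nu=0$.

**Stochastic Gradients.** The smooth guarantee in Theorem 1 does not survive noise.

**Theorem 4.** *Fix $L,\sigma,\gamma,\eta>0$. Let $f(x)=Lx^2/2$ on $\mathbb R$, $h=0$ and $z_1=0$. For every sufficiently large $t$, there is a distribution with mean $0$ and variance $\sigma^2$ with the following property. If $g_k=f'(x_k)+\xi_k$ and the $\xi_k$ are i.i.d. with this distribution, then*
$$\mathbb E[f(y_{t+1})-f^*]\gtrsim t^3,$$
*where the constant also depends on $\sigma$.*

## 6 Conclusion

For accelerated gradient mapping accumulation with fixed hyperparameters, the assumption of bounded iterates cannot be replaced by a bound on the initial distance. On unconstrained problems with exact gradients, the replacement is harmless for the rate at $\nu=1$. For every $\nu<1$, it changes the worst-case last-iterate error to $\Theta(t^{p(\nu)})$.

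Several questions remain. Our upper bounds assume $h=0$, and a general $h$ might be worse still. We do not know whether a fixed function can cause divergence for $\nu\in[2/3,3/4)$. Our results also do not address the best iterate, horizon-dependent hyperparameters, or the unaccelerated method of [15].

## A Auxiliary Lemmas

The results of this appendix hold for $h=0$ and arbitrary vectors $g_k$. The update of $S_k$ and the inequality $\log(1+s)\ge s/2$ on $[0,1]$ give
$$\sum_{i<k}d_i^2\le\frac{\eta^2S_k^2}{\gamma^2},\qquad\min\{d_k,\eta\}^2\le4\eta^2\log\frac{S_{k+1}}{S_k}.\tag{A.1}$$

Define the velocity $v_k:=y_{k+1}-y_k$. For $1\le i\le j$ with $j\ge2$, put
$$B_{i,j}:=\frac{\alpha_iA_{i-1}}{\alpha_jA_{j-1}}.$$
Let $\kappa:=2^{-12}$ and $\kappa_0:=\kappa^2/4$. The bounds on $\alpha_k$ show that $B_{i,j}\in[\kappa,1]$ whenever $2\le i\le j\le8i$.

**Lemma 3.** *For $1\le k<j$,*
$$x_{k+1}=y_{k+1}+B_{k,k+1}v_k,\qquad v_j=B_{k,j}v_k-\sum_{i=k+1}^jB_{i,j}\eta_ig_i.\tag{A.2}$$
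*Moreover, let $2\le k<k'\le8k$, and let $e$ be a unit vector with $\langle e,v_k\rangle\ge V>0$. If*
$$\sum_{i=k+1}^{k'}\eta_i[\langle e,g_i\rangle]_+\le\kappa_0V,\tag{A.3}$$
*then $\langle e,y_{i+1}-y_i\rangle\ge\kappa_0V$ and $\langle e,x_{i+1}-x_i\rangle\ge\kappa_0V$ for all $k<i\le k'$.*

We call the left side of (A.3) the *opposing impulse*.

*Proof.* By (2.2), $z_{k+1}-y_{k+1}=(\alpha_k-1)v_k$. Since $B_{k,k+1}=(\alpha_k-1)/\alpha_{k+1}$, the first identity follows. Together with (2.1), it gives $v_{k+1}=B_{k,k+1}v_k-\eta_{k+1}g_{k+1}$. Iterating yields the second identity.

Under (A.3), we get $\langle e,v_i\rangle\ge(\kappa-\kappa_0)V\ge\kappa V/2$. The component of $x_{i+1}-x_i=B_{i,i+1}v_i-\eta_ig_i$ along $e$ is therefore at least $\kappa^2V/2-\kappa_0V=\kappa_0V$. ∎

## B Proofs for Section 3

Write $r_k:=\|z_k-x^*\|$, $\bar r_k:=\max_{i\le k}r_i$ and $f_k:=f(x_k)-f^*$.

### B.1 Proof of Lemma 1

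Convexity gives $f_k-f_{k-1}\le\langle g_k,x_k-x_{k-1}\rangle$. Comparison with the minimizer $x^*+\varrho g_k/\|g_k\|$, or with $x^*$ if $g_k=0$, gives $f_k+\varrho\|g_k\|\le\langle g_k,x_k-x^*\rangle$. Add these inequalities with weights $A_{k-1}$ and $\alpha_k$. By (2.1) and (2.2),
$$A_kf_k-A_{k-1}f_{k-1}+\varrho\alpha_k\|g_k\|\le\alpha_k\langle g_k,z_k-x^*\rangle-A_{k-1}\eta_{k-1}\langle g_k,g_{k-1}\rangle .$$
Terms with index $0$ are absent when $k=1$. Multiply by $\eta_k$ and use $\eta_k\le\eta_{k-1}$ to obtain
$$\eta_kA_kf_k-\eta_{k-1}A_{k-1}f_{k-1}+\varrho d_k\le\tfrac12\big(r_k^2-r_{k+1}^2+d_k^2\big)+d_kd_{k-1}.$$
Summing over $k$ proves the lemma. ∎

### B.2 Proof of Lemma 2

Lemma 1 and (A.1) imply $\bar r_k\lesssim S_k$. For $k\ge2$,
$$x_k-x_{k-1}=\frac{z_k-y_k}{\alpha_k}+\frac{z_k-z_{k-1}}{\alpha_{k-1}},\qquad\text{so}\qquad\|x_k-x_{k-1}\|\le\frac{8\bar r_k}{k}.\tag{B.1}$$
Since $S_k\ge\alpha_{k-1}\|g_{k-1}\|$ and $\alpha_k\le2\alpha_{k-1}$,
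$$d_k\le\frac{\eta\alpha_k}{S_k}\Big(\|g_{k-1}\|+L(8\bar r_k/k)^\nu\Big)\le2\eta+C(k/S_k)^{1-\nu}.$$
Also $d_1\le\eta LD^\nu/\gamma$. This proves (3.1).

Now let $\nu<1$ and $Q_t:=\sum_{k\le t}d_k^2$. By (A.1), the steps with $d_k\le4\eta$ contribute $\lesssim\log(S_{t+1}/\gamma)$ to $Q_t$. Every other step has $d_k\lesssim(t/S_k)^{1-\nu}$ by (3.1), and it multiplies $S_k$ by more than $4$. The contribution of these steps is bounded by a geometric series. Hence
$$Q_t\lesssim t^{2-2\nu}+\log(S_{t+1}/\gamma).$$
On the other hand, $\|g_k\|\le L\bar r_k^{\,\nu}$, so Lemma 1 gives $S_{t+1}^2\lesssim t^3(1+Q_t)$. Thus $Q_t\lesssim t^{2-2\nu}+\log(1+Q_t)$, which implies $Q_t\lesssim t^{2-2\nu}$ and $S_{t+1}\lesssim t^{5/2}$. The remaining claims follow from Lemma 1 and (B.1). ∎

### B.3 Proof of Theorem 1

Assumption 1 implies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^{1+\nu}.\tag{B.2}$$

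**The case $\nu<1$.** By (3.2),
$$f(y_{t+1})-f^*\le L\bar r_{t+1}^{\,1+\nu}\lesssim t^{(1+\nu)(1-\nu)}.$$
This settles $\nu\le1/2$.

Let $\nu>1/2$ and $q:=\nu/(1+\nu)$. Apply (B.2) to a step of length $(\|g_k\|/2L)^{1/\nu}$ from $x_k$ along $-g_k$. This gives $\|g_k\|\lesssim f_k^q$. By (3.3) and $4\nu q\le2$,
$$S_t^2\lesssim1+\sum_{k<t}k^2\big(S_tk^{-2\nu}\big)^{2q}\lesssim t^3\big(S_tt^{-2\nu}\big)^{2q}.$$
Thus $X:=S_tt^{-2\nu}$ satisfies $X^{1-q}\lesssim t^{3/2-2\nu}$, that is, $X\lesssim t^{(1+\nu)(3/2-2\nu)}$. The step $y_{t+1}-x_t=-\eta_tg_t$ has length $d_t/\alpha_t\lesssim t^{-\nu}$. By (B.2) and (3.3),
$$f(y_{t+1})-f^*\lesssim X+t^{-\nu(1+\nu)}\lesssim t^{p(\nu)}.$$

**The case $\nu=1$.** Put $\Delta_k:=f(y_k)-f^*$. For convex $L$-smooth $f$ and exact gradients, [15, Lemma 9(ii)] gives, without any boundedness assumption,
$$A_k\Delta_{k+1}\le A_{k-1}\Delta_k+\frac{r_k^2-r_{k+1}^2}{2\eta_k}+\frac12\Big(L-\frac1{\eta_k}\Big)d_k^2 .$$
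Hence $E_k:=\eta_kA_{k-1}\Delta_k+r_k^2/2\ge0$ satisfies $E_{k+1}\le E_k+\frac12(L\eta_k-1)d_k^2$.

The indices with $S_k<2L\eta$ form an initial segment. On this segment $S_{k+1}\lesssim1$, because $d_k\lesssim1$ by (3.1). By (A.1), the segment contributes $\lesssim1$ to $\sum_kd_k^2$. All later indices satisfy $E_{k+1}\le E_k-d_k^2/4$. Therefore $E_k\lesssim1$ and $\sum_kd_k^2\lesssim1$.

It follows that $S_k\le\gamma\exp\big(\sum_id_i^2/2\eta^2\big)\lesssim1$, and so $A_t\Delta_{t+1}\le E_{t+1}/\eta_{t+1}\lesssim1$. ∎

## C Proof of Theorem 2

Throughout, $t$ is large and $T:=\lfloor t/3\rfloor$.

### C.1 The instance

Write points as $x=(u,x^{(1)},\dots,x^{(J)})\in\mathbb R\times(\mathbb R^2)^J$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The superscript $(0)$ denotes the first coordinate, and $u_k:=x_k^{(0)}$.

If $\nu\le1/2$, take $J=0$. If $\nu>1/2$, take either
$$J=\lceil\log_2\log t\rceil,\ \ \theta=\theta_0,\qquad\text{or}\qquad J=1,\ \ \theta=\theta_0/\sqrt{\log t}.$$
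The small constant $\theta_0$ is fixed in Appendix C.3. In both cases $2^J/\theta^2\ge(\log t)/\theta_0^2$, and $8^J/\theta$ is at most polylogarithmic in $t$. Define
$$w_j:=\theta\,8^{-j}t^{3/2-2\nu},\qquad\lambda:=\frac L8,\qquad\varepsilon:=\frac{\gamma D}{\eta A_T}\asymp t^{-2},$$
$$\omega(s):=\frac{[s]_+^{1+\nu}}{1+\nu},\qquad\psi(s):=\int_0^{[s]_+}\min\{\varepsilon,\lambda r^\nu\}\,dr .$$
The starting point is $z_1=(0,w_1e_1,\dots,w_Je_1)$. For parameters $c\in(0,D]$, $c'<0$ and $\chi\in(0,1]$ chosen below, set
$$\hat f(x):=\underbrace{\psi(c-u)}_{\text{ramp}}+\underbrace{\lambda\,\omega\Big(u-c-\chi\sum_{j=1}^J2^{-j}\langle e_2,x^{(j)}\rangle\Big)}_{\text{first wall}}+\underbrace{\lambda\sum_{j=1}^J2^{-j}\omega\big(\|x^{(j)}\|-w_j\big)}_{\text{circular walls}},$$
$$f(x):=\hat f(x)+\underbrace{\lambda\,\omega(c'-u)}_{\text{second wall}}.$$

Both functions are convex and nonnegative. They vanish at $x^*=(c,w_1e_1,\dots,w_Je_1)$, which is at distance $c\le D$ from $z_1$.

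The gradients of the ramp, the first wall and the second wall have Hölder constants at most $\lambda$, $4\lambda/3$ and $\lambda$. The gradient of $\omega(\|\cdot\|-w)$ is $P\circ(I-\Pi)$, where $\Pi$ is the projection onto the disc of radius $w$ and $P(a):=\|a\|^{\nu-1}a$. The map $I-\Pi$ is nonexpansive. For $\|a\|\ge\|b\|$ and $a\neq0$,
$$\|P(a)-P(b)\|\le2\|a\|^{\nu-1}\|a-b\|\le4\|a-b\|^\nu .$$
So the circular walls contribute at most $4\lambda$. Both $\hat f$ and $f$ therefore satisfy Assumption 1, and Lemma 2 applies to them with constants independent of all parameters of the construction.

Appendices C.2 and C.3 concern the run on $\hat f$.

### C.2 The rebound

Consider first the trajectory whose gradients are $(-\varepsilon,0,\dots,0)$ for all $k<T$. It has $S_T^2\le\gamma^2+\varepsilon^2T^3\le4\gamma^2$. The sequence $u_k$ increases, and $u_T\le z_T^{(0)}\le\eta\varepsilon A_T/\gamma=D$. By (A.2),
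$$v^{(0)}_{T-1}=\varepsilon\sum_{i<T}B_{i,T-1}\eta_i\asymp1/t,\qquad u_T-u_{T-1}\asymp1/t .$$

Set $c:=(u_{T-1}+u_T)/2$. For $k<T$, we have $c-u_k\gtrsim1/t$, and hence $\lambda(c-u_k)^\nu\ge\varepsilon$. Thus this trajectory is the run on $\hat f$ up to the query $x_T$.

At $x_T$, only the first wall is active, and $g_T^{(0)}=\lambda(u_T-c)^\nu\asymp t^{-\nu}$. Since $S_T\asymp1$ and $\nu<1$,
$$V:=-v_T^{(0)}\asymp t^{-\nu},\qquad u_{T+1}\le u_T-V,\qquad S_{T+1}\gtrsim t^{1-\nu},\tag{C.1}$$
with constants independent of $\chi$.

After step $T$, only the ramp can push $u$ upward. Its total impulse up to time $t$ is at most $t\eta\varepsilon/\gamma=o(V)$. Lemma 3 with $e=(-1,0,\dots,0)$ gives
$$u_{k+1}\le u_k-\kappa_0V\qquad(T\le k\le t).\tag{C.2}$$

By (3.3), $\|x_k-x_T\|\le Ct^{-\nu}(k-T)$ for $T<k\le t$. The argument of the first wall at $x_k$ is therefore at most
$$u_T-c-(\kappa_0V-\chi Ct^{-\nu})(k-T).$$
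Fix a constant $\chi$ so small that $\chi Ct^{-\nu}\le\kappa_0V/2$. Since $u_T-c=o(V)$, the first wall is inactive for $T<k\le t$.

In plane $j$, the rebound produces
$$y_T^{(j)}=w_je_1,\qquad v_T^{(j)}=V_je_2,\qquad V_j:=\chi2^{-j}\eta_Tg_T^{(0)}\asymp2^{-j}t^{-\nu}.$$

### C.3 Rotation increases the accumulator

**Lemma 4.** *If $\nu>1/2$ and $\theta_0$ is small enough, then $S_{2T}\gtrsim w_1^{1+\nu}t^{2\nu}$ for all large $t$.*

*Proof.* Hidden constants in this proof do not depend on $j$ or $\theta_0$.

**Step 1: angular momentum.** Fix $j$, and let $a\times b$ denote the determinant of $a,b\in\mathbb R^2$. Put
$$m_k:=y_k^{(j)}\times y_{k+1}^{(j)}=y_{k+1}^{(j)}\times v_k^{(j)},\qquad\text{so that}\qquad m_T=w_jV_j .$$
For $T<k\le t$, the gradient in plane $j$ is radial, and it vanishes unless $\|x_k^{(j)}\|>w_j$. Thus
$$y_{k+1}^{(j)}=(1-\tau_k)x_k^{(j)}\qquad\text{with}\qquad0\le\tau_k\le\frac{d_k}{\alpha_kw_j}.$$
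Since $x_k=y_k+B_{k-1,k}v_{k-1}$, we obtain the identity
$$m_k=(1-\tau_k)B_{k-1,k}\,m_{k-1}.$$
By the Cauchy–Schwarz inequality and (3.2),
$$\sum_{T<k\le t}\tau_k\lesssim\frac{\sqrt t\;t^{1-\nu}}{t\,w_j}=\frac{8^j}{\theta}\,t^{\nu-1}=o(1).$$
Hence $\tau_k\le1/2$ and $m_k\ge\kappa w_jV_j/2$ for $T<k\le t$.

**Step 2: confinement.** By (3.3), $\hat f(x_k)\lesssim S_kt^{-2\nu}$ for $T<k\le t$. Define
$$\Sigma_j:=c_12^{-j}w_j^{1+\nu}t^{2\nu}$$
with a small constant $c_1$. Then $S_k\le\Sigma_j$ implies $\|x_k^{(j)}\|\le2w_j$. By Step 1, it also implies
$$\|y_{k+1}^{(j)}\|\le2w_j,\qquad\|v_k^{(j)}\|\ge\frac{m_k}{2w_j}\ge\frac{\kappa V_j}4.\tag{C.3}$$
Note that $\Sigma_j/\Sigma_{j+1}=2\cdot8^{1+\nu}\le128$.

**Step 3: confinement forces growth.** Set $k_J:=T+1$ and $k_{j-1}:=k_j+\lfloor2^{-j}T\rfloor$, so that $k_0\le2T$. We claim that
$$S_{k_{j-1}}\le\Sigma_j\quad\Longrightarrow\quad\log\frac{S_{k_{j-1}}}{S_{k_j}}\gtrsim\frac{2^j}{\theta^2}.\tag{C.4}$$

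Assume the left side, so that (C.3) holds for $k_j\le k\le k_{j-1}$. Let
$$n_j:=\Big\lceil\frac{20w_j}{\kappa\kappa_0V_j}\Big\rceil\asymp\theta\,4^{-j}t^{3/2-\nu}.$$
Since $\nu>1/2$, we have $n_j=o(2^{-j}T)$.

Suppose $k_j\le k$ and $k+n_j<k_{j-1}$. Apply Lemma 3 in the direction of $v_k^{(j)}$, with speed $\kappa V_j/4$. If the opposing impulse on $(k,k+n_j]$ were at most $\kappa_0\kappa V_j/4$, we would have
$$\|y^{(j)}_{k+n_j+1}-y^{(j)}_{k+1}\|\ge n_j\kappa_0\kappa V_j/4\ge5w_j,$$
contrary to (C.3). Since $d_i=\alpha_i\eta_i\|g_i\|$, it follows that $\sum_{i=k+1}^{k+n_j}d_i\gtrsim tV_j$. Summing over disjoint windows gives
$$\sum_{k_j<i<k_{j-1}}d_i\gtrsim\frac{2^{-j}t}{n_j}\,tV_j\asymp\frac{\sqrt t}{\theta}.$$

By (A.1) and (3.2), only $O(\log t)$ steps have $d_i>\eta$. By Cauchy–Schwarz and (3.2), their lengths sum to $O(t^{1-\nu}\sqrt{\log t})=o(\sqrt t)$. The other steps number at most $2^{-j}T$, and their lengths still sum to $\gtrsim\sqrt t/\theta$. Their squares therefore sum to $\gtrsim2^j/\theta^2$. Now (A.1) gives (C.4).

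**Step 4: induction over the circles.** We show that $S_{k_{j-1}}>\Sigma_j$ for $j=J,\dots,1$.

If this failed for $j=J$, then (C.4) would give $\log(S_{2T}/\gamma)\gtrsim(\log t)/\theta_0^2$. For small $\theta_0$, this contradicts (3.2).

If it held for $j+1$ and failed for $j$, then $\Sigma_{j+1}<S_{k_j}\le S_{k_{j-1}}\le\Sigma_j$. In that case (C.4) would give $\log128\gtrsim\theta_0^{-2}$, which is also false for small $\theta_0$.

Hence $S_{2T}>\Sigma_1$. ∎

### C.4 The second wall

For a small constant $c_0>0$, put
$$n:=\begin{cases}\lfloor c_0T\rfloor,&\nu\le1/2,\\ \lfloor c_0w_1t^\nu\rfloor,&\nu>1/2,\end{cases}\qquad K:=t-n .$$
Then $n\to\infty$ and $K\ge2T$. Set $c':=(u_K+u_{K+1})/2$, using the run on $\hat f$. By (C.2), $c'<0$ and $u_k>c'$ for all $k\le K$. The runs on $\hat f$ and $f$ therefore agree through step $K$. From now on we consider the run on $f$.

We claim that the opposing impulse on $(T,t]$ in the direction $(-1,0,\dots,0)$ is at most $\kappa_0V$. Only the ramp and the second wall can oppose this direction, and the ramp contributes $o(V)$. By (3.3),
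$$[c'-u_{K+l}]_+\lesssim l\,t^{-\nu}\qquad(1\le l\le n).\tag{C.5}$$

**The case $\nu>1/2$.** By (C.5) and Lemma 4, the impulse of the second wall is
$$\lesssim\frac{n(nt^{-\nu})^\nu}{S_{2T}}\lesssim c_0^{1+\nu}t^{-\nu}.$$
This proves the claim for small $c_0$.

**The case $\nu\le1/2$.** We use induction on $i\le n$. Suppose that the opposing impulse through step $K+i-1$ is at most $\kappa_0V$. Lemma 3 and (C.5) then give $c'-u_{K+l}\asymp lV$ for $l\le i$.

At these points, the gradient of the second wall has size $\asymp(lV)^\nu$. The gradient of the ramp has the same sign, and the first wall is inactive. Thus (2.1) gives
$$S_{K+l}\gtrsim t\sqrt l\,(lV)^\nu\qquad(2\le l\le i).$$
The impulse of the wall at step $K+l$ is therefore $\lesssim1/(t\sqrt l)$ for $2\le l\le i$. For $l=1$, it is $\lesssim V^\nu/t^{1-\nu}\asymp t^{-\nu-(1-\nu)^2}=o(V)$ by (C.1).

The total through step $K+i$ is at most $C\sqrt n/t+o(V)$. Since $V\gtrsim t^{-1/2}$, this is at most $\kappa_0V$ for small $c_0$. The induction is complete.

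**Conclusion.** In both cases, Lemma 3 gives $c'-u_t\ge\kappa_0V(n-\frac12)$. Also $y^{(0)}_{t+1}\le u_t+\kappa_0V$, because the impulse at step $t$ is at most $\kappa_0V$. Hence
$$f(y_{t+1})-f^*\ge\lambda\,\omega\big(c'-y^{(0)}_{t+1}\big)\gtrsim(nt^{-\nu})^{1+\nu}.$$
The right side is of order $t^{(1+\nu)(1-\nu)}$ for $\nu\le1/2$, and of order $(\theta\,t^{3/2-2\nu})^{1+\nu}$ for $\nu>1/2$. The dimension is $1+2J$, so the choices of $(J,\theta)$ give all assertions of the theorem. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

For each $k$, the state $(y_k,z_k,S_k)$ depends continuously on $\varphi\in\mathcal X_\nu$. The sets
$$U_M:=\{\varphi:\ f_\varphi(y_k)>M\text{ for some }k\},\qquad M\in\mathbb N,$$
are therefore open. By Baire's theorem, it suffices to show that each $U_M$ is dense.

**Step 1: a dense family of smooth functions.** Call $\varphi\in\mathcal X_\nu$ *simple* if:

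- it is piecewise linear, with Hölder constant strictly below $L$;
- its zero set is an interval $[a,b]$ with $-D<a<b<D$;
- the two pieces adjacent to $[a,b]$ have slopes in $(0,\gamma/\eta)$.

Simple functions are dense. To see this, first interpolate linearly on a fine uniform grid. The interpolant at $x$ is the expectation of $\varphi$ at an unbiased random rounding of $x$. Coupling the roundings monotonically and applying Jensen's inequality shows that the Hölder constant does not increase.

Next, take a convex combination with a linear function $x\mapsto sx$ of small slope $s>0$. The result is strictly increasing, changes sign, and has Hölder constant below $L$.

Finally, compose on the left with an odd piecewise linear map. Give this map slope $0$ on $[0,\delta]$, a sufficiently small positive slope on $[\delta,2\delta]$, and slope $1$ beyond. For small $\delta$, the result is simple and close to the original function.

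**Step 2: the run comes to rest.** Let $\varphi$ be simple. Then $f_\varphi$ is smooth, so Theorem 1 gives $\sum_kd_k^2<\infty$ and $\sup_kS_k<\infty$. Lemma 1 with $\varrho=(b-a)/2$ gives $\sum_kd_k<\infty$. Hence $z_k$ converges to some $z_\infty$, and by (2.2) so do $x_k$ and $y_k$. Since $g_k\to0$, we have $z_\infty\in[a,b]$.

We show that $g_k=0$ for all large $k$. This is clear if $a<z_\infty<b$. Suppose $z_\infty=b$; the case $z_\infty=a$ is symmetric. For large $k$, we have $g_k\ge0$, so $z_k$ is nonincreasing and $z_k\ge b$.

If $x_k>b$ for some large $k$, then the slope condition gives $y_{k+1}=x_k-\eta_kg_k>b$. By (2.2),
$$A_i(x_i-b)\ge A_k(y_{k+1}-b)>0\qquad\text{for all }i>k.$$
Then $d_i$ is at least a positive constant times $1/i$. This contradicts $\sum_id_i<\infty$.

So only finitely many gradients are nonzero. Let $g>0$ be a lower bound on their absolute values. Compose $\varphi$ on the left with the continuous odd map that vanishes on $[0,\delta]$, is linear on $[\delta,g]$, and is the identity beyond $g$. For small $\delta$, this changes $\varphi$ arbitrarily little and keeps its Hölder constant below $L$. It enlarges the zero set on both sides and leaves the run unchanged. We may therefore assume that
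$$-D<a<z_\infty<b<D .$$

**Step 3: a late rebound.** Choose $c\in(z_\infty,b)$, and choose $k_0\ge3$ with $y_{k_0},z_{k_0}\in(a,c)$. On $[-D,D]$, define
$$\varphi_\varepsilon(x):=\varphi(x)+\mu[x-c]_+^\nu-\varepsilon .$$
Fix $\mu>0$ small. For all sufficiently small $\varepsilon\ge0$, the function $\varphi_\varepsilon$ lies in $\mathcal X_\nu$ and in any prescribed neighborhood of $\varphi$. By continuity, its run has $y_{k_0},z_{k_0}\in[a,c-\zeta]$ for a fixed $\zeta>0$, and $S_{k_0}$ and $v_{k_0-1}$ are bounded. From here on, hidden constants may depend on these fixed choices, but not on $\varepsilon$ or on the large integer $T$.

Consider the auxiliary trajectory that follows the run on $\varphi_\varepsilon$ before step $k_0$ and uses $g_k=-\varepsilon$ from then on. Its point $x_{T-1}$ is continuous in $\varepsilon$, and it is below $c$ when $\varepsilon=0$.

For a constant $H$, for $\varepsilon\le HT^{-2}$ and for large $T$, we have $S_T\le S_{k_0}+1$. At $\varepsilon=HT^{-2}$, it follows that $z_k-a\gtrsim H$ for $T/2\le k\le T$. By (2.2), $x_{T-1}-a\gtrsim H$ as well. Fix $H$ large. The intermediate value theorem gives $\varepsilon\le HT^{-2}$ with $x_{T-1}=c$. Moreover, $\varepsilon\gtrsim T^{-2}$, because $z_k$ has moved by at least $\zeta$.

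Along this trajectory, $z_k$ increases from time $k_0$ on, and $x_k\ge a$. Once $x_k\ge c$, we have $z_k\ge y_k$, and $x_k$ is strictly increasing afterwards. Thus $x_k\in[a,c]$ for $k_0\le k<T$. The auxiliary trajectory is therefore the true run on $\varphi_\varepsilon$ up to the query $x_T$.

Since $B_{k_0-1,T-1}=O(T^{-3})$, formula (A.2) gives $v_{T-1}\asymp1/T$ and $x_T-c\asymp1/T$. Hence $g_T\asymp T^{-\nu}$, and
$$V:=-v_T\asymp T^{-\nu},\qquad S_{T+1}\gtrsim T^{1-\nu}.$$

**Step 4: the excursion.** Since $\nu<2/3$, we can choose $q$ with $\nu<q<\min\{1,2-2\nu\}$. Put $n:=\lfloor T^q\rfloor$.

For $T<k\le T+n$, inequality (3.1) gives $d_k\lesssim T^{\nu(1-\nu)}$. By (A.1) and (3.2), only $O(\log T)$ of these steps exceed $\eta$, and the squares of the others sum to $O(\log T)$. Thus
$$\sum_{k=T+1}^{T+n}d_k\lesssim T^{\nu(1-\nu)}\log T+\sqrt{n\log T}=o(T^{1-\nu}).$$
The opposing impulse is therefore $o(V)$, and Lemma 3 gives $y_{T+n+1}\le D-\kappa_0nV$. The right side tends to $-\infty$ as $T\to\infty$, because $nV\asymp T^{q-\nu}$.

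On $(-\infty,-D]$, we have $\varphi_\varepsilon\le\varphi(-D)<0$. Hence $f_{\varphi_\varepsilon}(y_{T+n+1})>M$ for large $T$, so $U_M$ is dense. ∎

### D.2 Proof of Theorem 4

Let $\xi_k$ equal each of $\pm\sigma\sqrt t$ with probability $1/(2t)$, and $0$ otherwise. With probability bounded below by an absolute constant, exactly one of $\xi_1,\dots,\xi_t$ is nonzero, it is negative, and its index $T$ lies in $[t/3,2t/3]$. We work on this event.

The iterates remain at $0$ until step $T$. That step gives
$$v_T=V:=\frac{\eta\sigma\sqrt t}{\gamma},\qquad S_{T+1}\gtrsim t^{3/2}.$$

We argue by induction as in Appendix C.4. Let $1\le i\le t-T$, and suppose that the opposing impulse through step $T+i-1$ is at most $\kappa_0V$. Lemma 3 gives $x_{T+l}\ge\kappa_0lV$ for $1\le l\le i$. The gradients at these points are positive, so the velocities are at most $V$ and $x_{T+l}\le(l+1)V$. Hence $g_{T+l}\asymp lV$, and $S_{T+l}\gtrsim t\,l^{3/2}V$ for $2\le l\le i$.

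The opposing impulse through step $T+i$ is therefore
$$\lesssim\frac V{t^{3/2}}+\sum_{l=2}^{i}\frac1{t\sqrt l}=o(V),$$
which completes the induction.

Lemma 3 now gives $y_{t+1}\ge\kappa_0V(t-T)\gtrsim t^{3/2}$. Thus $f(y_{t+1})\gtrsim t^3$ on the event. Since $f\ge0$, the theorem follows. ∎
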